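# The Exact Cost of Monotone Prices in Revenue Management

Claude

*Autonomous unpublished manuscript*

**Abstract.** A seller with limited stock is often able to move prices in one direction only. Rising prices remove the incentive to wait, and falling prices ensure that nobody pays more than an earlier customer. Over $T$ periods, unrestricted pricing loses $O(\log T)$ against the fluid benchmark. For monotone pricing of one product, Chen and Jasin obtained a polylogarithmic loss, but the optimal rate has remained undetermined.

We determine this rate and its leading constant by adapting the lagged, non-overshooting iterates that Salem, Gupta and Kamble introduced for fair bandit optimization. For every non-degenerate network of products and resources, the least loss is $(\Gamma/4+o(1))\log^2T$ in either direction, where $\Gamma$ is the value of an explicit quadratic program. We then consider one product with unknown, nonparametric demand. A single algorithm with rising prices attains the minimax loss $O(\sqrt T)$, and it loses only $O(\log^2T)$ when the stock constraint binds. In that case the optimal constant is $\Gamma$, so learning multiplies the cost of monotonicity by exactly four.

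## 1 Introduction

Airlines, hotels and seasonal retailers sell a fixed stock before a deadline. The standard prescription is to recompute prices as sales are observed, raising them when stock runs low and cutting them when it accumulates. This reduces the revenue loss from order $\sqrt T$ under static prices [11, 12] to order $\log T$ [13, 20]. It also requires freedom to move prices both ways, which many sellers lack.

Consider an airline that cuts its fare whenever bookings are slow. Travelers who anticipate this will postpone their purchases, and the demand model behind the fare is no longer valid. A promise never to cut the fare removes the difficulty, but it makes each increase irreversible. If the airline reacts too strongly to a busy week, it has no remedy for the empty seats that follow.

Chen and Jasin [6, 7] showed that monotone prices can still achieve a polylogarithmic loss for one product with known demand. The smallest exponent we know of from their work is arbitrarily close to $3$. We know of no lower bound beyond the unrestricted $\Omega(\log T)$. This leaves a basic question: *how much revenue must a seller with limited stock give up to keep prices monotone, and how much more if demand has to be learned?*

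Our starting point is the work of Salem, Gupta and Kamble [19] on monotone bandit optimization, which has no cumulative stock constraint. Their algorithm stays a *lag* behind an unknown optimum, advances only when this is certified not to overshoot, and shrinks the lag as it proceeds. We apply this principle to a target that moves with the random sales, and we find the smallest lag that suffices.

### 1.1 Modeling Monotone Prices in Revenue Management

We use a discrete-time version of the model of Gallego and van Ryzin [11, 12]. There are $n$ products and $m$ resources, and the initial stock is $T\rho$ for a fixed $\rho\in\mathbb R^m_{>0}$. A sale of product $j$ consumes column $j$ of a nonnegative integer matrix $A$.

One customer arrives in each of $T$ periods, independently of the past. She wants product $j$ with probability $\pi_j>0$, and her value for it has distribution $F_j$ on $[0,1]$. She buys if the product is available and her value is at least its price. The seller observes only sales. Define the sales rate and the revenue rate by
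$$d_j(p)=\pi_j(1-F_j(p)),\qquad r_j(x)=x\,d_j^{-1}(x),\qquad r(x)=\sum_j r_j(x_j).$$
In any period, $x$ denotes the vector of sales rates, $D$ the vector of realized sales, and $I$ the stock at the start of the period. The final stock is $I_{\rm end}$.

**Trajectory constraints:** A product may be withdrawn permanently at any time, and it must be withdrawn once the stock cannot supply it. Its rate is then zero. Policies may be randomized.

**Definition 1.1.** A *markup* policy never lowers a price. A *markdown* policy never raises the price of a product on offer. Both kinds are called *monotone*.

**Objective:** Let $x^*$ maximize $r(x)$ subject to $Ax\le\rho$ and $0\le x\le\pi$. The fluid value $Tr(x^*)$ bounds the expected revenue of every policy, by Jensen's inequality when $r$ is concave. We minimize the regret
$$\operatorname{Reg}_T=Tr(x^*)-\mathbb E[\text{revenue}].$$

### 1.2 Overview of results

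We work under the following regularity condition. All logarithms are natural.

**Assumption 1.1.** For some positive constants $\ell,L,\alpha,\beta$, each $F_j$ has a continuously differentiable density $f_j$, and
$$\ell\le f_j\le L,\qquad |f_j'|\le L,\qquad -\beta\le r_j''\le-\alpha .$$

For known demand we also assume non-degeneracy.

**Assumption 1.2.** We have $0<x_j^*<\pi_j$ for all $j$, and $Ax^*=\rho$. The matrix $A$ has full row rank, and $\nabla r(x^*)=A^\top\lambda$ with all $\lambda_i>0$.

*Known demand.* Define the positive definite matrices
$$H=-\nabla^2r(x^*),\qquad \Sigma=A\big(\operatorname{diag}(x^*)-x^*x^{*\top}\big)A^\top,$$
and write $\|z\|_H^2=z^\top Hz$. The cone $K=A\mathbb R^n_{\ge0}$ consists of the reductions in resource use that price increases can produce. Let $\Theta$ be the set of its inward facet normals, scaled so that $\theta^\top\Sigma\theta=1$. Our constant is
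$$\Gamma=\min\big\{\|z\|_H^2:\ z\ge0,\ \ \theta^\top Az\ge1\text{ for all }\theta\in\Theta\big\}.\tag{1}$$
Each vector $A^\top\theta$ is nonnegative and nonzero, so $0<\Gamma<\infty$. For a *single product*, meaning $n=m=A=1$,
$$\Gamma=\rho(1-\rho)\,|r''(\rho)|.$$
Theorem 4.1 shows that the least regret is $(\Gamma/4+o(1))\log^2T$, both for markups and for markdowns.

*Unknown demand.* For a single product, Theorem 5.1 gives a markup algorithm with regret $O(\sqrt T)$ uniformly under Assumption 1.1. When the stock constraint binds strictly, its regret is at most $(1+O(\varepsilon))\Gamma\log^2T$ for large $T$, where the parameter $\varepsilon$ is arbitrarily small. Theorem 5.2 gives matching lower bounds.

**Table 1.** Regret with and without monotonicity. The third column lists the best earlier guarantees known to us.

| Setting | Unrestricted prices | Monotone, earlier work | Monotone, this work |
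|---|---|---|---|
| Known demand, one product | $\Theta(\log T)$ [13, 20] | $O(\log^{3+\varepsilon}T)$ [6] | $(\Gamma/4+o(1))\log^2T$ |
| Known demand, network | $O(\log T)$ [13] | $O(\sqrt T)$ [12] | $(\Gamma/4+o(1))\log^2T$ |
| Unknown demand, worst case | $\widetilde\Theta(\sqrt T)$ [18, 21] | $\widetilde O(\sqrt T)$, unlimited stock [19] | $\Theta(\sqrt T)$ |
| Unknown demand, stock binds | – | – | $\Theta(\log^2T)$, optimal constant $\Gamma$ |

*Organization.* Sections 2 and 3 cover applications and earlier work. Section 4 treats known demand, and Section 5 uses the resulting algorithm as a component for unknown demand. Section 6 lists limitations and open questions. Complete proofs are in the appendices.

## 2 Applications of Monotone Pricing

1. **Forward-looking customers.** Suppose that customers may delay, and that a delayed purchase yields at most value minus price. Under a markup policy, waiting improves neither price nor availability. It is therefore a dominant strategy to buy on arrival or never. Our revenue guarantees hold unchanged, without any knowledge of how patient the customers are.

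2. **Clearance sales and fairness.** A markdown policy never charges a customer more than a predecessor. For each product, this is envy-freeness at the time of decision in the sense of [19]. Theorem 4.1 gives the cost of that guarantee when supply is limited and customers do not wait.

3. **Price protection.** Some sellers refund the difference if the price falls after a purchase [8]. A markup policy never owes a refund, however long the protection lasts.

## 3 Related Work

*Pricing with known demand.* Gallego and van Ryzin [11, 12] introduced the fluid benchmark and analyzed static prices. Jasin [13] proved that re-solving has regret $O(\log T)$, and Wang and Wang [20] showed that this order is unavoidable. One-directional price changes were studied early on in [2, 9]. Chen, Farias and Trichakis [5] proved that static prices remain asymptotically optimal for broad classes of forward-looking customers.

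The closest work is that of Chen and Jasin [6, 7]. The idea of monotone readjustment of the static price is theirs, as is its application to forward-looking customers. We obtain the optimal exponent and constant, prove a lower bound that separates monotone from unrestricted pricing, and treat networks and unknown demand.

*Learning with limited stock.* Besbes and Zeevi [1] studied nonparametric demand learning with inventory. Wang, Deng and Ye [21] achieved regret $O(\sqrt T\log^{4.5}T)$, and Lei, Jasin and Sinha [18] gave a near-optimal bisection method. These algorithms move prices in both directions. From [21] we take the plan of first testing whether the stock constraint binds and then switching to a faster search.

*Learning with monotone decisions.* For Lipschitz unimodal rewards, the optimal monotone regret is $\widetilde\Theta(T^{3/4})$ [4, 14]. Salem, Gupta and Kamble [19] obtain $\widetilde O(\sqrt T)$ under smoothness, convexity and the Polyak–Łojasiewicz inequality. The first stage of our Algorithm 2 is a variant of their adaptive lagged method.

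Jia, Li and Ravi [15] obtain regret of order $\log^2T$ for parametric families that can be identified from one price, with unlimited stock. Their policy moves to the cautious end of a confidence interval, as does our Algorithm 3. Their lower bound comes from uncertainty about demand, whereas that of Theorem 4.1 holds when demand is known. We also use the pooled root estimator of Lai and Robbins [16] and their change-of-measure method [17].

## 4 Regret-optimal monotone algorithms with known demand

In this section and Appendix A, periods are indexed by the number $s=T,\dots,1$ that remain. Define
$$b(s)=\sqrt{s(1+\log s)},\qquad \Psi(x)=r(x^*)+\nabla r(x^*)^\top(x-x^*)-r(x).$$
The function $b$ is increasing, and $b(s)/s$ is decreasing on $[1,\infty)$.

It is convenient to run a pricing rule *with overdrafts*, letting the stock become negative. The actual policy follows the rule until some resource has fewer than $\max_{ij}A_{ij}$ units. After that it keeps its prices and sells what it can.

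**Lemma 4.1 (regret decomposition).** Under Assumptions 1.1 and 1.2:

(a) Every policy satisfies $\operatorname{Reg}_T=\mathbb E\sum_s\Psi(x_s)+\lambda^\top\mathbb EI_{\rm end}$.

(b) Let $x_s$ and $I_{\rm end}$ refer to a rule run with overdrafts. Suppose that $Ax_s\ge\rho/2$ always, or that there is a single product. Then the actual policy satisfies
$$Tr(x^*)-\mathbb E[\text{revenue}]\le\mathbb E\sum_s\Psi(x_s)+C\big(1+\mathbb E\|I_{\rm end}\|\big)$$
for a constant $C$. This part does not require $\lambda>0$.

### 4.1 Algorithm design for $n=1$ product

We begin with a heuristic explanation of the constant. Let $\sigma^2=\rho(1-\rho)$. Call $Z=sx-I$ the *reserve*: it is the amount by which expected demand at the current price exceeds the stock. Re-solving would set $Z=0$, so $Z/s$ is the lag behind the re-solved rate.

A markup can lower the reserve but cannot raise it, and a negative final reserve is unsold stock. Future noise exhausts a reserve of $a\sigma b(s)$ with probability about $s^{-a^2/2}$, at a cost of order $\sqrt s$. The critical value is therefore $a=1$. Carrying this reserve costs about $\frac12|r''(\rho)|\sigma^2b(s)^2/s^2$ per period, and these costs sum to $\frac14\Gamma\log^2T$.

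### 4.2 Algorithm design for networks

In a network the reserve is the vector $Z=sAx-I$. Markups can steer it to zero only from within $K$, so it must stay away from every facet of $K$. Program (1) finds the cheapest lag that does this.

After unusual sales, the desired reserve may be unreachable by markups. Algorithm 1 then leaves all prices unchanged. The desired reserve shrinks with time, so it soon becomes reachable again.

> **Algorithm 1: Lagged Re-solving.** Input: $\varepsilon\in(0,1/4]$.
>
> 1. Let $z^*$ solve (1), and put $z=(1+2\varepsilon)z^*+\varepsilon\mathbf 1$. The checkpoints are $s_k=\lceil(1-\varepsilon)^kT\rceil$ for $k=0,\dots,\bar k$, where $\bar k$ is the last index with $s_k\ge\log T$.
> 2. Post the prices whose rates are $x=x^*+z\,b(T)/T$. Call checkpoint $0$ a *reset*.
> 3. At checkpoint $k\ge1$, let $s'$ be the time of the latest reset and compute $Z=s_kAx-I$.
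>    - If $\|Z-b(s')Az\|_{\Sigma^{-1}}>(1+\varepsilon)b(s')$, *freeze* all prices for the rest of the season.
>    - Otherwise, if $Z-b(s_k)Az\in K$, *reset*: choose $\Delta_k\ge0$ of least $H$-norm with $s_kA\Delta_k=Z-b(s_k)Az$, and replace $x$ by $x-\Delta_k$.
>    - Otherwise keep $x$.
>
> For markdowns, start at $x^*-z\,b(T)/T$, use $Z=I-s_kAx$, and add $\Delta_k$ instead of subtracting it.

Section 5 runs this algorithm with an estimated demand curve. We therefore allow its *nominal* rates to differ slightly from the true rates at the posted prices.

**Lemma 4.2.** Run Algorithm 1 with overdrafts, and let $x_s$ be its nominal rates. Suppose the true rates differ from $x_s$ by at most $\eta_Tb(s)/s$ in norm, where $\eta_T\to0$. Then:

1. Whatever the sales are, $\|x_s-x^*\|\le C\min\{b(s)/s,\ b(\log T)/\log T\}$.
2. $\mathbb E\|I_{\rm end}\|=O(\log^{3/2}T)$.
3. $\mathbb E\sum_s\|x_s-x^*\|_H^2\le(\frac12+o(1))(1-\varepsilon)^{-2}\|z\|_H^2\log^2T$.

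For a single product the algorithm does not use $H$, and the bounds are uniform over targets $x^*=\rho$ in any compact subset of $(0,1)$.

The next lemma shows that a smaller lag does not suffice.

**Lemma 4.3.** Under Assumptions 1.1 and 1.2, any monotone policies with $\operatorname{Reg}_T\le\log^3T$ satisfy
$$\mathbb E\sum_{s\le T/2}\Psi(x_s)\ge(\Gamma/4-o(1))\log^2T .$$

**Proof sketch.** If the reserve is too close to a facet of $K$, then with polynomially small probability the sales deviate by more than monotone prices can correct. The expected damage is a positive power of $T$, so this can happen only rarely. An identity for sums of squares then converts the necessary reserves into regret.

**Theorem 4.1.** Under Assumptions 1.1 and 1.2, the infimum of $\operatorname{Reg}_T$ over markup policies is
$$\Big(\frac\Gamma4+o(1)\Big)\log^2T .$$
The same is true for markdown policies.

*Proof.* Apply Lemma 4.2 with $\eta_T=0$. The rates tend to $x^*$ uniformly. For large $T$ they are therefore attainable, satisfy $Ax_s\ge\rho/2$, and have $\Psi(x_s)=(\frac12+o(1))\|x_s-x^*\|_H^2$. Lemma 4.1(b) gives
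$$\limsup_T\frac{\operatorname{Reg}_T}{\log^2T}\le\frac{\|z\|_H^2}{4(1-\varepsilon)^2},$$
which tends to $\Gamma/4$ as $\varepsilon\to0$. For the lower bound, apply Lemmas 4.1(a) and 4.3 to policies whose regret is within $1$ of the infimum. ∎

## 5 Regret-optimal markup algorithms with unknown demand

We now consider a single product with $\rho\in(0,1)$, and index time forward by $t$. The seller knows only that $F$ belongs to the class $\mathcal F$ defined by Assumption 1.1, with known constants. Prices are truncated at $1$, and withdrawal is identified with the price $1$.

Let $p^u$ maximize $R(p)=p\,d(p)$, let $x^u=d(p^u)$, and let $p^c$ solve $d(p^c)=\rho$. Then $x^*=\min\{x^u,\rho\}$, and the fluid price is $p^*=\max\{p^u,p^c\}$. Since $R'(p)=-f(p)\,r'(d(p))$, we have
$$R'(p)=a(p)\,(p^u-p)\quad\text{with}\quad \mu:=\alpha\ell^2\le a(p)\le\nu:=\beta L^2 .\tag{2}$$
Also $R(p^u)\ge R(1/(2L))\ge1/(4L)$, so both $p^u$ and $x^u$ are at least $1/(4L)$.

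### 5.1 Algorithm design

*Challenges due to limited stock.* Locating $p^u$ to accuracy $\delta$ takes about $\delta^{-4}$ periods, whereas locating $p^c$ takes about $\delta^{-2}$. The seller does not know which of the two matters. A fast approach to $p^c$ could also leave no room for the price changes needed to estimate $R'$.

Algorithm 2 therefore begins with a slow lagged walk. Since $p^*$ is a maximum of two prices, either a steep revenue secant or excess demand certifies that another step is safe. When neither certificate is available, the lag is halved. A clearly negative secant shows that the stock binds, and it ends the walk.

Put
$$h=(\log T)^{-1/6},\qquad \delta_k=2^{-k}h,\qquad n_k=\lceil2\delta_k^{-4}\log(T\delta_k^4)\rceil,$$
and let $C_1=\max\{(4\nu+2)/\mu,\,5L/\ell\}$. Level $0$ of the walk is allowed $\lceil1/h\rceil$ steps, and each later level is allowed $\bar m=\lceil2C_1\rceil$. The last level is the largest $k$ with $T\delta_k^4\ge c_0$.

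The walk lasts at most $O(\log^{11/6}T)+O(T\log c_0/c_0)$ periods. We fix $c_0\ge e$ so that this is at most $\frac14\min\{\rho,1/(4L)\}T$ for large $T$. For the finitely many smaller $T$, any fixed price may be used.

> **Algorithm 2: Adaptive Lagged Pricing.** Input: $\varepsilon\in(0,1/4]$. Start at price $p=0$ and level $k=0$, and write $\delta=\delta_k$.
>
> 1. *Step.* Post $p$ for $n_k$ periods and then $p+\delta$ for $n_k$ periods. Let $\hat x_0$ and $\hat x$ be the two empirical rates. Set $g=\big((p+\delta)\hat x-p\hat x_0\big)/\delta$, and then $p\leftarrow p+\delta$. At level $0$, also set $\hat f=(\hat x_0-\hat x)/h$.
> 2. If the level has steps left, and either $g>(4\nu+1)\delta$ or $\hat x>\rho+4L\delta$, return to line 1.
> 3. Otherwise the level ends. If $g\ge-\delta$ and this is not the last level, increase $k$ by one and return to line 1.
> 4. Otherwise the walk ends. Let $S$ periods and $S\tilde\rho$ units remain. If $\hat x\ge\tilde\rho+\ell\delta$, run Algorithm 3 on $(S,\tilde\rho,p,\hat f)$. If not, post $p+2\delta$ until the end.

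Algorithm 3 approaches the price that clears the stock. Its lag reflects the cost of an early mistake. An overshoot at time $t$ has size about $t^{-1/2}$ and lasts all season, so its probability should be about $\sqrt t/T$.

> **Algorithm 3: Lagged Tracking.** Input: horizon $T$, stock ratio $\rho$, price $p_1$, slope estimate $\hat f$.
>
> 1. With $h=(\log T)^{-1/6}$ and $\sigma^2=\rho(1-\rho)$, set
> $$\phi=\max\{\hat f,\ell\}+\sqrt h,\qquad \gamma=\sqrt{\frac{\log T}T},\qquad w_t=(1+\varepsilon)\sigma\sqrt{\frac{\log(T^2/t)}t}.$$
> Also set $\omega=\log\log T$, $T'=\lceil T/\omega\rceil$, $T_1=T-T'$ and $t_0=\lceil\log^2T\rceil$.
> 2. Post $p_1$ in periods $1,\dots,t_0$. For $t_0\le t<T_1$, with bars denoting averages over periods $1,\dots,t$, post
> $$p_{t+1}=\max\big\{p_t,\ \bar p_t+(\bar D_t-\rho-w_t-4\gamma)/\phi\big\}.$$
> 3. Let $X=\sum_{t\le T_1}(D_t-\rho)$. If $T\gamma\le X\le\omega T\gamma$, run Algorithm 1 for the last $T'$ periods, with target $\rho'=\rho-X/T'$ and nominal demand curve $\rho-\phi\,(p-p_{T_1})$. Otherwise keep $p_{T_1}$.

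In line 3, the first nominal rate is $\rho-(X-z\,b(T'))/T'$. This is at most $\rho$ for large $T$, because $b(T')=o(T\gamma)$. Hence the price never falls.

**Theorem 5.1.** Algorithm 2 is a markup policy with the following guarantees.

(a) Its regret is $O(\sqrt T)$, uniformly over $\mathcal F$.

(b) For each $c>0$, its regret is $O(\log^2T)$, uniformly over those $F\in\mathcal F$ with $x^u\ge\rho+c$.

(c) For each $F\in\mathcal F$ with $x^u>\rho$, we have $\limsup_T\operatorname{Reg}_T/\log^2T\le(1+O(\varepsilon))\Gamma$.

**Proof sketch.** Level $k\ge1$ of the walk costs $O(\delta_k^{-2}\log(T\delta_k^4))$, and these costs sum to $O(\sqrt T)$. The cap on the number of steps limits the damage from a wrong certificate. When the stock binds, the walk almost always ends at level $0$. Line 2 of Algorithm 3 then costs about $\frac12|r''(\rho)|\sum_tw_t^2\approx\frac34\Gamma\log^2T$, and line 3 costs about $\frac14\Gamma\log^2T$.

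### 5.2 Matching lower bounds

A policy tailored to one distribution can attain the constant $\Gamma/4$ there, so a lower bound for learning must exclude such policies. In the spirit of [17], call a sequence of policies *consistent near $F$* if its regret is at most $T^{o(1)}$ uniformly on some $C^2$-neighborhood of $F$.

**Theorem 5.2.** Suppose $F$ satisfies the inequalities of Assumption 1.1 strictly.

(a) If $x^u>\rho$, any markup policies that are consistent near $F$ satisfy $\liminf_T\operatorname{Reg}_T/\log^2T\ge\Gamma$ at $F$.

(b) If $x^u<\rho$, every policy has worst-case regret $\Omega(\sqrt T)$ over $\mathcal F$.

By Theorem 5.1(b), Algorithm 2 is consistent near every $F$ covered by part (a). The optimal constant with learning is therefore $\Gamma$. Part (b) is a standard bound [3, 21], and we include its proof only to cover our class.

## 6 Discussion and Conclusion

Monotone pricing incurs one cost at each end of the season. Protection against future sales fluctuations costs $\frac14\Gamma\log^2T$, and protection against early estimation errors costs $\frac34\Gamma\log^2T$. Several questions remain.

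1. **General mechanisms.** Our $\log^2T$ lower bounds concern monotone posted prices. They do not exclude a smaller loss from a mechanism that lets forward-looking customers wait.
2. **Degeneracy and substitution.** We assume a non-degenerate fluid solution and customers who each want one product. We do not know the constant without these assumptions.
3. **Learning in other settings.** Section 5 covers markups of one product. We have not determined the learning constant for markdowns or for networks.
4. **Finite horizons.** The error terms in our proofs decay very slowly, and we have not tested the algorithms numerically. The second-order term of the regret is open.

## Appendix A. Analysis for Section 4

Throughout, $T$ is large. The positive constants $C,c$ may depend on the instance and on $\varepsilon$, but not on $T$. The constant in $O(\varepsilon)$ does not depend on $\varepsilon$. We use four classical facts.

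- **Hoeffding–Azuma.** If each increment of a martingale $M$ lies conditionally in an interval of length $1$, then $\mathbb P(\max_{t\le s}|M_t|\ge a)\le2e^{-2a^2/s}$.
- **Freedman [10].** If the increments are bounded by $c$, and $V_t$ is the sum of their conditional variances, then $\mathbb P(\exists t:M_t\ge a,\ V_t\le V)\le e^{-a^2/(2V+2ca)}$.
- **Berry–Esseen.** For $s$ i.i.d. bounded variables with variance bounded below, the distribution function of the standardized sum is within $C/\sqrt s$ of the normal one.
- **Hardy.** The running averages of a sequence have $\ell_2$-norm at most twice that of the sequence.

### A.1 Regret decomposition

*Proof of Lemma 4.1.* The expected revenue is $\mathbb E\sum_sr(x_s)$. We have
$$r(x^*)-r(x_s)=\Psi(x_s)+\lambda^\top(\rho-Ax_s),\qquad \mathbb E\sum_sAx_s=T\rho-\mathbb EI_{\rm end}.$$
Summing proves (a). The same identity holds with overdrafts, for $\lambda$ of any sign.

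For (b), it remains to bound the overdraft revenue earned after the actual policy stops following the rule. Suppose this happens with $W$ periods left, because resource $i$ is low. The later overdraft consumption of $i$ is at most $\max A_{ij}+\|I_{\rm end}\|$. For a single product, this also bounds the revenue in question. Otherwise, this consumption has conditional mean at least $W\rho_i/2$. Hence $\mathbb EW\le C(1+\mathbb E\|I_{\rm end}\|)$, and the revenue in question is at most $W$. ∎

### A.2 Upper bound

*Proof of Lemma 4.2.* We treat markups; for markdowns only signs change. Put $\Delta_k=0$ when checkpoint $k$ is not a reset. A reset at $s'$ makes the reserve equal to $b(s')Az$. Until the next reset,
$$Z=b(s')Az+N,\tag{3}$$
where $N$ is the sum of $A(D-x)$ over the periods since $s'$. Since $s_k\ge\log T$, we have, uniformly in $k$,
$$s_k/s_{k-1}=1-\varepsilon+o(1),\qquad b(s_k)/b(s_{k-1})=\sqrt{1-\varepsilon}+o(1).\tag{4}$$

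**Claim A.1 (resets are frequent).** There is $J=J(\varepsilon)$ such that every reset at a checkpoint $k\le\bar k-J$ is followed by a reset or a freeze within $J$ checkpoints. Moreover, $\|\Delta_k\|\le Cb(s_k)/s_k$, and part 1 of the lemma holds.

*Proof.* Suppose the algorithm does not freeze at checkpoint $k$. For $\theta\in\Theta$, we have $|\theta^\top N|\le\|N\|_{\Sigma^{-1}}$ and $\theta^\top Az\ge1+2\varepsilon$. Therefore
$$\theta^\top\big(Z-b(s_k)Az\big)\ge(1+2\varepsilon)\big(b(s')-b(s_k)\big)-(1+\varepsilon)b(s').$$
This is nonnegative once $b(s_k)\le\varepsilon b(s')/2$, which by (4) takes a bounded number $J$ of checkpoints.

At a reset we thus have $b(s')\le Cb(s_k)$, and so $\|Z-b(s_k)Az\|\le Cb(s_k)$. By Carathéodory's theorem, each point of $K$ is a nonnegative combination of linearly independent columns of $A$. This gives $\|\Delta_k\|\le Cb(s_k)/s_k$. By (4), the numbers $b(s_k)/s_k$ increase geometrically with $k$. Summing over $s_k\ge s$ proves part 1. ∎

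**Claim A.2 (final stock).** Part 2 of the lemma holds.

*Proof.* Condition on a reset at checkpoint $k$. Let $Y_k$ be the maximum of $\|N\|_{\Sigma^{-1}}$ over the rest of the season if the prices were never changed again. If $k$ is the last reset, then (3) gives $\|I_{\rm end}\|\le C(b(s_k)+Y_k)$. If also $k\le\bar k-J$, the algorithm must have frozen, so $Y_k>(1+\varepsilon)b(s_k)$.

Choose a finite set of vectors $w$ with $w^\top\Sigma w=1$, such that for all $y$,
$$\max_w w^\top y\ge\frac{1+\varepsilon/2}{1+\varepsilon}\,\|y\|_{\Sigma^{-1}} .$$
Each $w^\top N$ is a martingale plus a drift of total size $O(\eta_Tb(s_k))$. The martingale increments are bounded and have variance $1+o(1)$. Since $b(s_k)=o(s_k)$, Freedman's inequality gives
$$\mathbb P\big(Y_k>(1+\varepsilon)b(s_k)\big)\le C\exp\Big(-\big(1+\tfrac\varepsilon2-o(1)\big)^2\frac{b(s_k)^2}{2s_k}\Big)\le\frac C{\sqrt{s_k}} .$$
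We also have $Y_k\le Cs_k$, and Hoeffding–Azuma gives $\mathbb P(Y_k>C'b(s_k))\le C/s_k$ for a large constant $C'$.

Each $k\le\bar k-J$ therefore contributes $O(\sqrt{\log T})$ to $\mathbb E\|I_{\rm end}\|$, and there are $O(\log T)$ such $k$. The remaining $J$ checkpoints have $s_k=O(\log T)$ and contribute $O(\log T)$. ∎

**Claim A.3 (typical step).** Uniformly in $k\ge1$,
$$\big(\mathbb E\|\Delta_k\|_H^2\big)^{1/2}\le(1+o(1))\,\|z\|_H\,\frac{b(s_{k-1})-b(s_k)}{s_k}.$$

*Proof.* Call the sum of $A(D-x)$ between two consecutive checkpoints the *noise* of that interval. Let $\xi=\eta_T^{1/2}+(\log\log T)^{-1/4}$. Let $G_k$ be the event that each of the last $\min\{J,k\}$ intervals before checkpoint $k$ has noise of norm at most $\xi b(s_k)$.

Each such noise is a martingale sum with second moment $O(s_k)$, plus a drift of size $O(\eta_Tb(s_k))$. Since $b(s_k)^2\ge s_k\log\log T$, Chebyshev's inequality gives $\mathbb P(G_k)=1-o(1)$.

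Suppose $G_k$ holds and $k$ is a reset. Let $i\ge k-J$ be the previous reset, and let $A^+$ be a right inverse of $A$. At checkpoint $i+1$,
$$Z-b(s_{i+1})Az=A\big[(b(s_i)-b(s_{i+1}))\,z+A^+N\big].$$
Here $z>0$, $b(s_i)-b(s_{i+1})\ge cb(s_k)$, and $\|A^+N\|=o(b(s_k))$. The bracket is thus nonnegative, so $i+1$ is a reset and $i+1=k$. The bracket divided by $s_k$ is a candidate for $\Delta_k$, which proves the bound on $G_k$.

Outside $G_k$, Claim A.1 and (4) give the same bound up to a constant factor. That event has probability $o(1)$. ∎

To finish, differentiation shows that $b'(v)/v=-(1+2/\log v)\,(b(v)/v)'$. Hence
$$\frac{b(s_{k-1})-b(s_k)}{s_k}\le\frac{s_{k-1}}{s_k}\int_{s_k}^{s_{k-1}}\frac{b'(v)}v\,dv\le\frac{1+o(1)}{1-\varepsilon}\Big(\frac{b(s_k)}{s_k}-\frac{b(s_{k-1})}{s_{k-1}}\Big).$$
We have $x_s-x^*=z\,b(T)/T-\sum_{k\ge1:\,s_k\ge s}\Delta_k$. Minkowski's inequality and telescoping give
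$$\big(\mathbb E\|x_s-x^*\|_H^2\big)^{1/2}\le\frac{1+o(1)}{1-\varepsilon}\,\|z\|_H\,\frac{b(s)}s .$$
Part 3 follows from $\sum_{s\le T}b(s)^2/s^2=\frac12\log^2T+O(\log T)$. For a single product, the constants above depend only on $\varepsilon$ and a lower bound on $\rho(1-\rho)$, which gives the stated uniformity. ∎

### A.3 Lower bound

*Proof of Lemma 4.3.* Let $\chi=1$ for markups and $\chi=-1$ for markdowns. Put $Q=\sum_s\|x_s-x^*\|^2$. Since $\lambda>0$ and $I_{\rm end}\ge0$, Lemma 4.1(a) gives $\mathbb EQ+\mathbb E\|I_{\rm end}\|\le C\log^3T$.

We first remove withdrawals. Keep each withdrawn product at its last price, or at price $1$ if it was never offered. Let $y_s$, $D'_s$ and $I'_s$ be the rates, sales and stock that result from serving every request at these prices. At most $CQ$ periods have a withdrawn product, because $x^*>0$. Hence
$$\mathbb E\sum_s\|y_s-x^*\|^2+\mathbb E\|I'_{\rm end}\|\le C\log^3T.\tag{5}$$
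Monotonicity says that $\chi(y_s-y_k)\ge0$ for $k\le s$.

Let $\tilde u_s$ be $y_s-x^*$ with each coordinate clipped to $[-1/\log T,1/\log T]$. The function $\Psi$ is separable and convex, with minimum $0$ at $x^*$, and a withdrawn product contributes a positive constant to it. It follows that
$$\Psi(x_s)\ge(\tfrac12-o(1))\|\tilde u_s\|_H^2.\tag{6}$$
Define $\zeta_s=\chi\sum_{k\le s}(\tilde u_s-\tilde u_k)$, which is nonnegative. Adding $\tilde u_s$ to the list $\tilde u_1,\dots,\tilde u_{s-1}$ increases the sum of squared deviations from the mean by exactly $\|\zeta_s\|_H^2/(s(s-1))$; this is Helmert's identity. Therefore
$$\sum_{s\le T/2}\|\tilde u_s\|_H^2\ge\sum_{2\le s\le T/2}\frac{\|\zeta_s\|_H^2}{s^2}.\tag{7}$$

Fix $\varepsilon\in(0,1/4)$ and $s\in[T^\varepsilon,T/2]$, and put $Z_s=\chi(sAy_s-I'_s)$. The following estimates are uniform in $s$.

**Claim A.4 (later price changes use up the reserve).** With probability $1-o(1)$, period $s$ is not clipped and $\|A\zeta_s-Z_s\|=o(b(s))$.

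*Proof.* By Markov's inequality, both random quantities in (5) are at most $\log^4T$ with probability $1-o(1)$. In that case at most $\log^6T$ periods are clipped. If period $s$ were clipped, monotonicity would force all earlier or all later periods to be clipped, which is impossible. Thus $\zeta_s$ is within $O(\log^6T)$ of $\chi\sum_{k\le s}(y_s-y_k)$. Moreover,
$$\chi A\sum_{k\le s}(y_s-y_k)=Z_s+\chi I'_{\rm end}+\chi\sum_{k\le s}A(D'_k-y_k).$$
The last sum has second moment $O(s)=o(b(s)^2)$, so Chebyshev's inequality completes the proof. ∎

**Claim A.5 (the reserve is large).** For $\theta\in\Theta$, let $E$ be the event that period $s$ is not clipped and $\theta^\top Z_s\le(1-2\varepsilon)b(s)$. Then $\mathbb P(E)=o(1)$.

*Proof.* The event $E$ is determined before the customer of period $s$ arrives. Let $\bar D_k$, for $k\le s$, be the requests that would be made if the prices of period $s$ were kept. Then $\chi(\bar D_k-D'_k)\ge0$. Since $A^\top\theta\ge0$,
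$$\chi\theta^\top I'_{\rm end}\ge-\theta^\top Z_s+\chi\sum_{k\le s}\theta^\top A(y_s-\bar D_k).$$
Given a history in $E$, the summands are i.i.d., centered and bounded, with variance $1+o(1)$. By Berry–Esseen, the last term exceeds $(1-\varepsilon)b(s)$ with probability at least
$$s^{-(1-\varepsilon)^2/2-o(1)}-Cs^{-1/2}\ge s^{-(1-\varepsilon)/2}.$$
When it does, $\chi\theta^\top I'_{\rm end}\ge\varepsilon b(s)$. Hence $\mathbb E\|I'_{\rm end}\|\ge c\,\mathbb P(E)\,T^{\varepsilon^2/2}$, and (5) proves the claim. ∎

The set $\Theta$ is finite. With probability $1-o(1)$, the two claims therefore give $\theta^\top A\zeta_s\ge(1-3\varepsilon)b(s)$ for all $\theta\in\Theta$. By (1), this implies $\|\zeta_s\|_H^2\ge(1-3\varepsilon)^2\Gamma b(s)^2$. Substituting into (6) and (7),
$$\mathbb E\sum_{s\le T/2}\Psi(x_s)\ge(1-o(1))(1-3\varepsilon)^2(1-\varepsilon^2)\,\frac\Gamma4\log^2T .$$
Letting $\varepsilon\to0$ proves the lemma. ∎

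## Appendix B. Analysis for Section 5

In Sections B.1 and B.2, constants and error terms are uniform over $\mathcal F$ unless stated otherwise.

### B.1 Lagged tracking

**Lemma B.1.** Fix $C_0$, and let $\rho$ range over a compact subset of $(0,1)$. Suppose that
$$T^{-1/3}\le d(p_1)-\rho\le C_0h,\qquad |\hat f-f(p_1)|\le C_0h .$$
Run Algorithm 3 with overdrafts, and put $u_t=d(p_t)-\rho$. Then
$$\mathbb E\sum_tu_t^2\le\big(2+O(\varepsilon)+o(1)\big)\sigma^2\log^2T,\qquad \mathbb E|I_{\rm end}|=o(\log^2T).$$
Moreover, $\max_t|u_t|=O(h)$ with probability at least $1-2/T$.

*Proof.* Let $U$ be the set of prices within $C_0h/\ell$ of $p^c$. It contains $p_1$. Since $f$ is Lipschitz, $\phi-2\sqrt h\le f\le\phi$ on $U$. Put $v_t=\phi\,(p^c-p_t)$. Whenever $p_t\in U$,
$$u_t=(1-e_t)v_t\quad\text{with}\quad 0\le e_t\le\bar e:=2\sqrt h/\ell.\tag{8}$$
Let $M_t=\sum_{k\le t}(D_k-d(p_k))$. For $t_0\le t<T_1$, the update reads
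$$v_{t+1}=\min\big\{v_t,\ 4\gamma+w_t-M_t/t+\bar v_t-\bar u_t\big\}.\tag{9}$$
Let $\mathcal H$ be the event that $|M_t|\le\sqrt{t\log T}$ for all $t\le T_1$. Its complement has probability at most $2/T$, and so contributes $O(1)$ to both expectations. Let $t^*$ be the first $t\in[t_0,T_1]$ with $M_t>tw_t$, or $\infty$ if there is none.

**Claim B.1 (trajectory).** On $\mathcal H$, for all $t\le T_1$, we have $p_t\in U$ and
$$v_t\le7\sqrt{\log T/t}+(t_0/t)^{3/4}.$$
Also, $v_t\ge4\gamma$ if $t\le t^*$, and $v_t\ge-2\sqrt{\log T/t^*}$ otherwise.

*Proof.* We use induction on $t$. The statements hold for $t\le t_0$, since $4\gamma\le v_1\le Ch$. Suppose they hold through some $t\ge t_0$.

If $t<t^*$, then (8) gives $\bar v_t\ge\bar u_t$, so (9) gives $v_{t+1}\ge4\gamma$. If $t\ge t^*$, the second argument of the minimum in (9) is at least $-(1+2\bar e)\sqrt{\log T/t^*}$. This proves the lower bounds. Since $\sqrt{\log T/t_0}=o(h)$ and prices only rise, $p_{t+1}\in U$.

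For the upper bound, (8) and (9) give
$$v_{t+1}^+\le4\gamma+w_t+\frac{|M_t|}t+\frac{\bar e}t\sum_{k\le t}v_k^+.\tag{10}$$
The right side is at most $(6+14\bar e)\sqrt{\log T/t}+4\bar e\,(t_0/t)^{3/4}$. This closes the induction, because $\bar e\to0$ and $t\ge t_0\to\infty$. ∎

On $\mathcal H$ it follows that
$$\sum_{t\le T_1}v_t^+\le CT\gamma,\qquad v_{T_1}\le C\gamma.\tag{11}$$
In either branch of line 3, Lemma 4.2(1) shows that the price with $s\le T'$ periods left differs from $p_{T_1}$ by at most
$$C\omega^2\gamma+C\min\{b(s)/s,\ b(\log T)/\log T\}=o(h).\tag{12}$$
Thus on $\mathcal H$ all prices lie in $U$, which proves the last assertion of the lemma.

**Claim B.2 (overshooting).** The event $\mathcal H\cap\{t^*<\infty\}$ contributes $o(1)$ to both expectations.

*Proof.* On this event, Claim B.1, (11) and (12) give
$$\sum_{t\le T}|u_t|\le C\omega^2T\sqrt{\log T/t^*}.$$
The same bound holds for $\sum_t u_t^2$. It also holds for the mean of $|I_{\rm end}|=|\sum_tu_t+M_T|$ given the first $T_1$ periods.

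Cover $[t_0,T_1]$ by $O(\log T)$ blocks $[t,(1+\varepsilon)t]$. The function $tw_t$ is increasing, and $w_t=o(1)$ for $t\ge t_0$. On $\mathcal H$, the increments of $M$ have conditional variance $\sigma^2+O(h)$. Freedman's inequality gives
$$\mathbb P\big(\mathcal H,\ t^*\in[t,(1+\varepsilon)t]\big)\le\exp\Big(-(1+\varepsilon-o(1))\log\frac T{\sqrt t}\Big)\le\frac{\sqrt t}T\,T^{-\varepsilon/4}.$$
The total contribution is $O(\omega^2T^{-\varepsilon/4}\log^{3/2}T)=o(1)$. ∎

It remains to consider $\mathcal H\cap\{t^*=\infty\}$, on which $0\le u_t\le v_t$ for $t\le T_1$. Take $\ell_2$-norms over $t\le T_1$ in (10) and apply Hardy's inequality:
$$(1-2\bar e)\|v\|\le\sqrt{t_0}\,v_1+4\gamma\sqrt T+\|w\|+\|(M_t/t)_t\|.$$
The first two terms are $o(\log T)$, and the last has second moment $O(\log T)$. Furthermore,
$$\|w\|^2\le(1+\varepsilon)^2\sigma^2\sum_{t\le T}\frac{2\log T-\log t}t=(1+\varepsilon)^2\big(\tfrac32+o(1)\big)\sigma^2\log^2T .$$
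So the first $T_1$ periods contribute at most $(\frac32+O(\varepsilon)+o(1))\sigma^2\log^2T$.

On the same event, $X\ge4(1-\bar e)\gamma T_1-T\gamma\ge T\gamma$, and (11) gives $X\le CT\gamma$. Hence Algorithm 1 is called. By (11) and (12), its true and nominal rates differ by at most
$$C\gamma+C\sqrt h\,\big(\omega^2\gamma+b(s)/s\big).$$
For $s\le T'$ we have $b(s)/s\ge c\sqrt\omega\,\gamma$. Lemma 4.2 therefore applies, conditionally on the first $T_1$ periods, with $\eta_T=C(\omega^{-1/2}+\omega^2\sqrt h)\to0$.

That lemma gives $\mathbb E|I_{\rm end}|=O(\log^{3/2}T)$. It also bounds the expected sum of squared nominal deviations from $\rho'$ by $(\frac12+O(\varepsilon)+o(1))\sigma^2\log^2T$. Replacing nominal rates by true rates, and $\rho'$ by $\rho$, changes the $\ell_2$-norm by
$$O\big(\eta_T\log T+\omega^2\gamma\sqrt T\big)=o(\log T).$$
Adding the contributions of the two parts of the season proves the lemma. ∎

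### B.2 Proof of Theorem 5.1

Let $\tau$ be the length of the walk. We have $\tau\le x^*T/4$, so the stock does not run out during the walk, and $S=T-\tau\ge3T/4$.

Call a step *accurate* if both empirical rates are within $\delta^2/2$ of the true rates. By Hoeffding's inequality, a step is inaccurate with probability at most $4/(T\delta^4)$. Let $\kappa$ be the first level that has an inaccurate step, or $\infty$ if there is none. Then
$$\mathbb P(\kappa=0)=O\Big(\frac{\log T}T\Big),\qquad T\sum_{k\ge1}\mathbb P(\kappa=k)\,\delta_k^2\le\sum_k\frac{4\bar m}{\delta_k^2}=O(\sqrt T).\tag{13}$$

**Claim B.3 (the walk does not overshoot).** At the end of a level $k<\kappa$,
$$2\delta_k\le p^*-p\le C_1\delta_k .$$
If the level ends with $g<-\delta_k$, then $p>p^u$. Otherwise $|p-p^u|\le C\delta_k$.

*Proof.* We show by induction that each step starts at least $3\delta$ below $p^*$. This holds initially, since $3h\le1/(4L)$. After such a step, $p^*-p\ge2\delta$. If the step is accurate, then $|g-R'(q)|\le\delta$ for some $q\in[p-\delta,p]$.

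- If $g>(4\nu+1)\delta$, then (2) gives $p^u-q>4\delta$, so $p^*-p\ge3\delta$.
- If $\hat x>\rho+4L\delta$, then $d(p)-\rho\ge3L\delta$, so again $p^*-p\ge3\delta$.
- If neither holds, then $p^u-p\le(4\nu+2)\delta/\mu$ and $p^c-p\le5L\delta/\ell$, so $p^*-p\le C_1\delta$. The invariant holds for the next lag $\delta/2$, because $2\delta\ge3\delta/2$.

The price stays below $p^*$. Hence level $0$ takes fewer than $1/h$ steps and each later level takes fewer than $2C_1$, so the caps are not reached.

Finally, $g<-\delta$ implies $R'(q)<0$ and hence $p>p^u$. If $g\ge-\delta$, then (2) gives $q-p^u\le2\delta/\mu$. Together with $p^u-p\le C_1\delta$, this proves the last assertion. ∎

From the start of a level $k\ge1$, the rest of the walk raises the price by at most $2\bar m\delta_k$, whatever is observed. So if $\kappa\ge1$, the prices at level $k\ge1$ are within $C\delta_{\min\{k,\kappa\}}$ of $p^*$. Put $Q=\sum_{t\le\tau}(x_t-x^*)^2$. By (13),
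$$\mathbb EQ\le O(\log^{11/6}T)+C\sqrt T\sum_k\frac{\log(T\delta_k^4)}{\sqrt{T\delta_k^4}}+O(\sqrt T)=O(\sqrt T).\tag{14}$$
Here the sum is bounded because the numbers $T\delta_k^4\ge e$ form a geometric sequence.

Let $\bar r(y)=r(\min\{y,x^u\})$. Let $\mathcal L$ be $S\bar r(\tilde\rho)$ minus the conditional expected revenue after the walk.

**Claim B.4 (splitting the regret).** $\operatorname{Reg}_T\le C(1+\mathbb EQ)+\mathbb E\mathcal L$.

*Proof.* Put $Y=\sum_{t\le\tau}(D_t-x^*)$. Then $\tilde\rho\ge x^*-Y/S\ge3x^*/4$. The function $\bar r$ is nondecreasing and has a $\beta$-Lipschitz derivative. Therefore
$$S\bar r(\tilde\rho)\ge Sr(x^*)-r'(x^*)Y-\frac{\beta Y^2}{2S}.$$
Similarly,
$$\sum_{t\le\tau}r(x_t)\ge\tau r(x^*)+r'(x^*)\sum_{t\le\tau}(x_t-x^*)-\frac\beta2Q .$$
When we add these inequalities and take expectations, the linear terms cancel by optional stopping. Also, $Y^2\le2\tau Q+2M_\tau^2$ with $M_\tau=\sum_{t\le\tau}(D_t-x_t)$, so $\mathbb E[Y^2/S]\le C(1+\mathbb EQ)$. ∎

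Let $\mathcal G$ be the event that $\kappa\ge1$, that $|M_\tau|\le\sqrt{T\log T}$, and that every empirical rate at every level $k$ is within $\ell\delta_k/2$ of the true rate. Since $n_k\delta_k^2/\log T\to\infty$ uniformly in $k$, we have $\mathbb P(\mathcal G^c)=O(\log T/T)$. Thus $\mathcal G^c$ contributes $O(\log T)$ to $\mathbb E\mathcal L$.

**Claim B.5 (after the walk).** Let $p$ and $\delta$ be the final price and lag of the walk. On $\mathcal G$,
$$\mathcal L\le CT\big(|p-p^u|+\delta\big)^2+C\sqrt T.\tag{15}$$
If in addition $\kappa=\infty$ and the walk ends with $g<-\delta$, then Algorithm 3 is called, $\tilde\rho<x^u$, and $\mathcal L=O(\log^2T)$.

*Proof.* Suppose first that line 4 posts $p+2\delta$. The resulting rate $x$ is at most $\hat x+\ell\delta/2-2\ell\delta<\tilde\rho$. The expected number of unserved requests is then $O(\sqrt T)$. Hence $\mathcal L\le S(r(x^u)-r(x))+O(\sqrt T)$, which gives (15).

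Suppose instead that Algorithm 3 is called. We check the hypotheses of Lemma B.1.

- We have $d(p)-\tilde\rho\ge\ell\delta/2\ge S^{-1/3}$, since $\delta\ge T^{-1/4}$.
- From the end of level $0$, all rates are at most $x^*+O(h)$. Hence $\rho-\tilde\rho=S^{-1}\sum_{t\le\tau}(D_t-\rho)\le O(h)$, and $d(p)-\tilde\rho=O(h)$.
- The ratio $\tilde\rho$ lies between $3x^*/4$ and $x^u+O(h)$, and $1-x^u\ge\ell/(4L)$. So it is bounded away from $0$ and $1$.
- Level $0$ is accurate, and the price has since moved by $O(h)$. So $|\hat f-f(p)|=O(h)$.

Lemma B.1 and Lemma 4.1(b), applied with target $\tilde\rho$, now give
$$\mathcal L\le S\big(\bar r(\tilde\rho)-r(\tilde\rho)\big)+(1+O(\varepsilon)+o(1))\,\tilde\rho(1-\tilde\rho)\sup_{|x-\tilde\rho|\le Ch}|r''(x)|\,\log^2T.\tag{16}$$
Since $\tilde\rho<d(p)$, the first term is at most $CT((p^u-p)^+)^2$. This gives (15).

Under the additional hypotheses, Claim B.3 gives $p^u<p<p^*$, so $p^*=p^c$. All rates in the walk are then at least $\rho$, which implies $\tilde\rho\le\rho+2\sqrt{\log T/T}$. Also $\hat x\ge\rho+\frac32\ell\delta$, so Algorithm 3 is called. Finally, $\tilde\rho<d(p)<x^u$, so the first term of (16) vanishes. ∎

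*Part (a).* On $\mathcal G$ there are three cases.

- If $\kappa=\infty$ and the walk ends with $g<-\delta$, then $\mathcal L=O(\log^2T)$.
- If $\kappa=\infty$ and the walk ends otherwise, it has reached the last level. Then $|p-p^u|+\delta=O(T^{-1/4})$, and (15) gives $\mathcal L=O(\sqrt T)$.
- If $\kappa=k\ge1$, Claim B.3 at level $k-1$ and the caps give $|p-p^u|+\delta\le C\delta_k$. By (13) and (15), these cases contribute $O(\sqrt T)$ in total.

Claim B.4 and (14) complete the proof of (a).

*Parts (b) and (c).* Suppose $x^u\ge\rho+c$, so that $p^*-p^u\ge c/L$. If $\kappa\ge1$, level $0$ ends within $C_1h$ of $p^*$. For large $T$, Claim B.3 then forces $g<-h$, so the walk ends at level $0$ with $\kappa=\infty$.

Hence $\mathbb EQ=O(\log^{11/6}T)$, and Claims B.4 and B.5 prove (b). On $\mathcal G$ we also have $\tilde\rho=\rho+o(1)$. For fixed $F$ the function $r''$ is continuous, so (16) proves (c). ∎

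### B.3 Proof of Theorem 5.2

*Part (a).* It suffices to consider horizons for which $\operatorname{Reg}_T\le\log^3T$ at $F$. By Lemmas 4.1(a) and 4.3, the second half of the season contributes at least $(\Gamma/4-o(1))\log^2T$. We show that the first half contributes three times as much.

Fix $\varepsilon\in(0,1/4)$ and $t\in[T^\varepsilon,T^{1-\varepsilon}]$. With $\sigma^2=\rho(1-\rho)$, put
$$\Lambda=\log(T/\sqrt t),\qquad a_t=\sigma\sqrt{2\Lambda/t},\qquad \Delta=(1-\varepsilon)a_t .$$
Let $\psi:[0,1]\to[0,1]$ be a fixed smooth function that equals $1$ near $p^c$ and is supported in a small interval around $p^c$. Define the alternative demand curve $d_\Delta=d-\Delta\psi$.

Since $\Delta\to0$ uniformly in $t$, the alternative eventually lies in $\mathcal F$ and in the neighborhood where the policies are consistent. Its multiplier $\lambda$ is bounded away from zero. We take the support of $\psi$ narrow enough that the Kullback–Leibler divergence of one observation is at most $(1+\varepsilon/2)\Delta^2/(2\sigma^2)$ at every price.

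Under $F$, each of the following events has probability $1-o(1)$, uniformly in $t$.

1. *The log-likelihood ratio of $F$ to the alternative, over the periods before $t$, is at most $(1-\varepsilon)\Lambda$.* Its conditional means sum to at most $(1-\varepsilon)(1-\varepsilon/2)\Lambda$, and its martingale part has variance $O(\Lambda)$. Chebyshev's inequality applies because $\Lambda\ge\frac12\log T$.
2. *Sales before $t$ are at most $\rho(t-1)+\sqrt t\log^2T$.* Lemma 4.1(a) and Cauchy–Schwarz give $\mathbb E|\sum_{k<t}(D_k-\rho)|\le C\sqrt t\log^{3/2}T$, and Markov's inequality applies.

Let $E$ be the intersection of these two events with $\{d(p_t)\le\rho+(1-\varepsilon)\Delta\}$. Under the alternative, on $E$, monotonicity keeps every rate from period $t$ onward at or below $\rho-\varepsilon\Delta$. The conditional mean of the final stock is then at least
$$\varepsilon\Delta(T-t)-\sqrt t\log^2T\ge cT/\sqrt t=ce^\Lambda .$$
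By event 1, $\mathbb P_\Delta(E)\ge e^{-(1-\varepsilon)\Lambda}\mathbb P(E)$. Lemma 4.1(a) shows that the regret under the alternative is at least $ce^{\varepsilon\Lambda}\mathbb P(E)\ge cT^{\varepsilon/2}\mathbb P(E)$. Consistency forces $\mathbb P(E)=o(1)$.

Under $F$ we therefore have $x_t\ge\rho+(1-\varepsilon)^2a_t$ with probability $1-o(1)$. Summing over $t\in[T^\varepsilon,T^{1-\varepsilon}]$,
$$\mathbb E\sum_t\Psi(x_t)\ge(1-o(1))(1-\varepsilon)^4\,\frac\Gamma2\sum_t\frac{2\log T-\log t}t=(1-o(1))(1-\varepsilon)^4(1-2\varepsilon)\,\frac{3\Gamma}4\log^2T .$$
Adding the second half of the season and letting $\varepsilon\to0$ proves (a).

*Part (b).* Let $\Delta=T^{-1/4}$ and $d_\Delta(p)=d(p)+\Delta(p-p^u)\psi(p)$, where $\psi$ is smooth, is supported in $(0,1)$, and satisfies $\psi(p^u)=1$. For large $T$, this curve belongs to $\mathcal F$ and its stock constraint is slack. Its revenue derivative at $p^u$ is $\Delta p^u$. By (2), the two revenue-maximizing prices therefore differ by at least $c\Delta$.

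Under either curve, the regret is at least a constant times the expected sum of squared distances from the posted prices to that curve's maximizer. On every price path, at least one of these two sums is $cT\Delta^2=c\sqrt T$ or more. The divergence between the laws of the observations satisfies
$$\mathrm{KL}\le C\Delta^2\,\mathbb E\sum_t(p_t-p^u)^2\le C\operatorname{Reg}_T(F)/\sqrt T .$$
If $\operatorname{Reg}_T(F)>\sqrt T$, we are done. Otherwise $\mathrm{KL}\le C$. Let $E$ be the event that the sum for $F$ is at least $c\sqrt T$. The Bretagnolle–Huber inequality, $\mathbb P(E)+\mathbb P_\Delta(E^c)\ge\frac12e^{-\mathrm{KL}}$, shows that one of the two regrets is $\Omega(\sqrt T)$. ∎
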